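# How Many Random Bits Are Needed to Avoid Saddle Points?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Perturbed gradient methods find an $\epsilon$-second-order stationary point of a smooth function on $\mathbb R^n$ with a number of gradient evaluations that is polylogarithmic in $n$. Deterministic methods need $\Omega(n)$ evaluations, but this leaves open whether one seed of $O(\log n)$ random bits suffices for a whole run. We show that it does not, when values and gradients are available to any requested positive accuracy with worst-case errors. Every method with $r\le c\,\epsilon^{-3/2}$ random bits needs $\Omega(n/(r+1)^3)$ evaluations, whereas $O(\epsilon^{-3/2}\log n)$ bits suffice for $\tilde O(\epsilon^{-7/4})$ evaluations. This determines, up to one logarithm, the randomness needed to avoid saddle points efficiently in high dimension. The lower bound also holds with exact gradients for methods built from continuous operations and comparisons, if ties may be broken either way. The proof uses Brouwer's theorem to spread the seeds over a binary tree of saddle points.

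## 1 Introduction

Many learning problems take the form
$$\min_{\mathbf x\in\mathbb R^n}f(\mathbf x),$$
where $f$ is smooth and nonconvex and $n$ is so large that only gradients are affordable. A point with a small gradient may be a saddle point, so one looks for a point at which the Hessian is also almost positive semidefinite.

The known efficient methods for this task are randomized. Gradient descent with a random starting point avoids strict saddle points almost surely [17], but may need exponential time [12]. Repeated random perturbations reduce the dependence on $n$ to a polylogarithm [14], and accelerated methods need $\tilde O(\epsilon^{-7/4})$ gradients [2, 4, 15]. The exponent $7/4$ is optimal [20, 21]. These faster methods draw a new random vector at each saddle point, or even at each step.

Kreusser, Osher and Wang [16] asked whether the noise can be removed without slowing convergence, and proposed a deterministic method, modified Laplacian smoothing gradient descent (mLSGD). In the worst case it cannot be removed entirely, because deterministic methods need $\Omega(n)$ queries [6], [11, Section 9.2]. For a method with $r$ random bits, the same argument gives only $\Omega(n/2^r)$ queries, which says nothing once $r\ge\log_2n$. We know of no stronger bound in terms of $r$. It was therefore possible that the goal of [16] could almost be reached, by generating all perturbations from one short seed.

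### 1.1 Our Contribution

Let $\mathcal F$ be the class of functions on $\mathbb R^n$ with $\ell$-Lipschitz gradient, $\rho$-Lipschitz Hessian and $f(\mathbf 0)-\inf f\le\Delta$. A point $\mathbf x$ is an *$\epsilon$-second-order stationary point* ($\epsilon$-SOSP) if $\|\nabla f(\mathbf x)\|\le\epsilon$ and $\nabla^2f(\mathbf x)\succeq-\sqrt{\rho\epsilon}\,\mathbf I$. Put
$$N=\Delta\sqrt\rho\,\epsilon^{-3/2},\qquad \kappa=\ell/\sqrt{\rho\epsilon}.$$
Up to a constant, $N$ is the number of saddle points that a descent method may have to escape. The method chooses a positive accuracy for each evaluation, however small, and must work for all errors within that accuracy.

**A short seed does not help.** If $\kappa$ exceeds an absolute constant, every method with $r$ random bits and $Q$ queries satisfies
$$r+1\ge cN\qquad\text{or}\qquad Q+1\ge\frac{c\,n}{(r+1)^3}$$
(Theorem 1). The method is otherwise arbitrary. It may query anywhere, restart, and use unlimited memory and computation. Thus the factor $2^r$ in the known bound is replaced by $(r+1)^3$, until there is a constant number of bits for every saddle point.

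**A nearly matching seed length.** With $O(N\log n)$ bits, $\tilde O(N\sqrt\kappa)$ queries suffice (Theorem 3). Fix $\ell,\rho,\Delta$, and let $\epsilon$ be small and $n\ge N^6$. Then $O(\epsilon^{-3/2}\log n)$ bits give the rate $\tilde O(\epsilon^{-7/4})$, while even a budget of $\sqrt n$ queries requires $\Omega(\epsilon^{-3/2})$ bits.

**Exact gradients.** The errors serve only to break ties. Theorem 2 gives the same lower bound with exact gradients for methods built from continuous operations and comparisons with arbitrary tie-breaking. These include mLSGD with any smoothing schedule, and perturbed gradient descent with noise from any $r$-bit generator. We do not settle the case of exact gradients and unrestricted discontinuous methods.

**Origin of the techniques.** Hiding a direction orthogonally to all queries goes back to [18], and chains of locally coupled terms are used in [5]. The cost in random bits of adaptively chosen tasks is studied in [13]. Adversaries that repeatedly shrink the set of possible seeds appear in streaming [7] and adaptive data analysis [9]. Those adversaries choose each task after seeing the previous answer. Here $f$ is fixed in advance and any part of it can be queried at any time, so all splittings must be arranged at once. We do this with a fixed point, in the spirit of topological lower bounds for replicability [8, 10]. The upper bound combines standard tools [2, 3, 4, 19].

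### 1.2 Notation

Vectors and matrices are written in bold. The norm $\|\cdot\|$ is the Euclidean norm or the corresponding operator norm, and $s_+=\max\{s,0\}$. A point is *$\eta$-critical* for a function if the gradient there has norm at most $\eta$ and the Hessian is $\succeq-\eta\mathbf I$. All constants $c,C,c_0,C_1,\dots$ are positive and absolute.

### 1.3 Organization

Section 2 defines the model and motivates the construction. Section 3 proves the lower bounds, Section 4 proves the upper bound, and Section 5 lists the remaining questions.

## 2 Algorithms with a Random Seed

### 2.1 The model

A *query* is a pair $(\mathbf x,\delta)$ with $\delta>0$. A valid *answer* is a vector in $\mathbb R^{n+1}$ within distance $\delta$ of $(f(\mathbf x),\nabla f(\mathbf x))$. A *history* is an alternating sequence of queries and answers that begins and ends with a query. An *oracle* for $f$ is a fixed map that assigns to each history a valid answer to its last query. This is the usual model of bounded, non-stochastic numerical error (compare [1]). The oracle does not see the random bits.

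**Definition 1.** An *$(r,Q)$-method* is a family of $2^r$ deterministic algorithms, indexed by a seed in $\{0,1\}^r$. Each makes at most $Q$ adaptive queries and outputs a point. The method is *correct* if, for every $f\in\mathcal F$ and every oracle for $f$, at least $2/3$ of the seeds output an $\epsilon$-SOSP.

Two queries give a Hessian-vector product to any prescribed accuracy, so such products are covered as well. Replacing $f$ by $\sqrt\rho\,\epsilon^{-3/2}f(\sqrt{\epsilon/\rho}\;\cdot)$, we assume from now on that
$$\rho=\epsilon=1,\qquad\ell=\kappa,\qquad\Delta=N.$$

**Remark 1.** We do not use the formula $\lfloor(n-1)/2\rfloor$ for the dimension of the attraction region in [16, Theorem 1], which does not hold as stated. For the quadratic considered there and an eventually constant schedule, that region is the preimage of an $(n-1)$-dimensional subspace under a linear map. Its dimension is therefore at least $n-1$.

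### 2.2 Motivation for the lower bound

We use two kinds of saddle points. At a *lock*, the directions of negative curvature are chosen orthogonal to certain queries, which then see nothing beyond it. One lock can be hidden in this way from fewer than $n$ independent queries. At a *fork*, the function can be decreased in one of two directions, and a real parameter moves seeds from one side to the other.

A balanced binary tree of forks sends a fraction $2^{-j}$ of the seeds to each node of depth $j$. At depth about $r$, so few seeds share a node that a lock stops them all. Balancing all forks at once is a fixed-point problem.

The difficulty is that the method may depend discontinuously on the answers. Rounding the answers at random restores continuity, but gives the method free random bits. We therefore arrange that a history shared by a fraction of about $2^{-j}/r$ of the seeds sees only the first $j$ levels. These levels have $O(2^j)$ parameters. By general position, only $O(2^j)$ such histories need a random answer, and we can give up on the seeds behind them.

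## 3 Short Seeds Cannot Avoid Saddle Points

### 3.1 A class of functions on a binary tree

Fix integers $K\ge1$ and $m\ge2$. The *nodes* are the sign strings $\nu$ of length $|\nu|\le K$. We call $|\nu|$ the depth. The root is $\emptyset$, the children of $\nu$ are $\nu s$ for $s=\pm1$, and the *leaves* are the nodes of depth $K$. Each node carries two parameters: a number $t_\nu\in[0,3]$ and a symmetric $m\times m$ matrix $\mathbf P_\nu$ with $\mathbf 0\preceq\mathbf P_\nu\preceq\mathbf I$. The variable is
$$\mathbf x=(\mathbf z_1,\dots,\mathbf z_K,\mathbf w_0,\dots,\mathbf w_K),\qquad\mathbf z_j\in\mathbb R^{K+1},\quad\mathbf w_j\in\mathbb R^m.$$
Any further coordinates of $\mathbb R^n$ are ignored.

**Addresses.** By a volume comparison, a maximal $1/2$-separated subset of the unit ball of $\mathbb R^K$ has at least $2^K$ points. Give each node a point $\mathbf c_\nu$ of this set, with distinct points for distinct nodes of equal depth. The *address* of $\nu s$ is $\mathbf a_{\nu s}=(\mathbf c_\nu,s)$. For an absolute constant $b\le1/5$ fixed in Lemma 2, let
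$$\chi_\nu(\mathbf z)=\big(1-\|\mathbf z-\mathbf a_\nu\|^2/b^2\big)_+^4,\qquad\chi_\emptyset\equiv1.$$
Nodes of equal depth have disjoint supports.

**Forks.** For $\tau\in[-3,3]$, let $g_\tau$ be the quartic with minimum value $0$ and
$$g_\tau'(y)=\begin{cases}(y-1)\big((y+1)^2+\tau-1\big),&\tau\ge1,\\(y^2-1)(y+\tau),&|\tau|\le1,\\(y+1)\big((y-1)^2-\tau-1\big),&\tau\le-1.\end{cases}$$
Its coefficients are Lipschitz in $\tau$. The formulas give two properties.

- **(F1)** If $g_\tau'(y)=0$ and $g_\tau''(y)\ge0$, then $y=\pm1$ and $y\tau\ge-1$.
- **(F2)** If $s=\pm1$ and $s\tau\le-2$, then $|g_\tau'(s)|\ge2$.

For a leaf put $G_\nu=0$. For any other node and $\mathbf z=(\mathbf u,y)\in\mathbb R^K\times\mathbb R$, put
$$G_\nu(\mathbf z)=1-\exp\big(-\|\mathbf u-\mathbf c_\nu\|^2-g_\tau(y)\big)\in[0,1),\qquad\tau=t_{\nu+}-t_{\nu-}.$$

**Locks.** Put $S_\nu(\mathbf w)=1-\exp(-\mathbf w^T\mathbf P_\nu\mathbf w)\in[0,1)$.

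**Confinement.** Choose an absolute constant $R\ge2$ such that
$$2\mathbf u\cdot(\mathbf u-\mathbf c)+yg_\tau'(y)\ge1\quad\text{for }\|(\mathbf u,y)\|\ge R,\ \|\mathbf c\|\le1,\ |\tau|\le3.\tag{1}$$
Let $V(\mathbf z)=v(\|\mathbf z\|)$, where $v$ is smooth and convex, $v=0$ on $[0,R]$, and $v'=1$ on $[R+1,\infty)$.

For a node $\nu$ of depth $j$, define
$$E_\nu=G_\nu(\mathbf z_{j+1})-2\min\{t_\nu,1\},\qquad F_\nu(\mathbf x)=\chi_\nu(\mathbf z_j)\,S_\nu(\mathbf w_j)\,E_\nu.$$
The function and its truncations are
$$f=\sum_{i=1}^KV(\mathbf z_i)+\sum_\nu F_\nu,\qquad f^{(j)}=\sum_{i=1}^KV(\mathbf z_i)+\sum_{|\nu|<j}F_\nu.\tag{2}$$
We say that $\mathbf x$ *opens* a node $\nu$ of depth $j$ if $\chi_\nu(\mathbf z_j)>0$ and $\mathbf P_\nu\mathbf w_j\ne\mathbf 0$.

**Lemma 1.** *For all parameters, $f(\mathbf 0)-\inf f\le2(K+1)$, and $\nabla f$ and $\nabla^2f$ are $C_0$-Lipschitz, where $C_0\ge1$ is absolute. If $\mathbf x$ does not open $\nu$, then $F_\nu(\mathbf x)=0$ and $\nabla F_\nu(\mathbf x)=\mathbf 0$.*

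*Proof.* We have $f(\mathbf 0)=0$, $V\ge0$ and $F_\nu\ge-2$. Near any point, at most one $F_\nu$ of each depth is nonzero. This gives the first claim.

The functions $\chi_\nu,G_\nu,S_\nu$ and their first three derivatives are bounded in operator norm by absolute constants. For $S_\nu$, note that $1-S_\nu$ is a Gaussian composed with the contraction $\mathbf P_\nu^{1/2}$. The second and third derivatives of $V$ are also bounded. For a unit vector $\mathbf h$, let $\mathbf h_j$ be its part in the blocks $\mathbf z_j,\mathbf w_j,\mathbf z_{j+1}$. Then for $k=2,3$,
$$|D^kf(\mathbf x)[\mathbf h,\dots,\mathbf h]|\le C\sum_j\|\mathbf h_j\|^k\le2C.$$
Polarization gives the Lipschitz bounds.

If $\mathbf x$ does not open $\nu$, then one of the nonnegative factors $\chi_\nu,S_\nu$ vanishes at $\mathbf x$, and so does its gradient. ∎

The next lemma describes the approximate local minima of $f$ in a single block $\mathbf z_{j+1}$.

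**Lemma 2.** *There are absolute constants $b\in(0,1/5]$ and $\alpha_0,\beta_0,\eta_0\in(0,1/2]$ with the following property. Let $\nu$ have depth $j<K$ and $\max\{t_{\nu+},t_{\nu-}\}=3$. Let*
$$\phi=V+\alpha G_\nu+\sum_{|\mu|=j+1}\beta_\mu\chi_\mu,$$
*where $\alpha\in[\alpha_0,1]$, and $\beta_\mu\le0$ whenever $t_\mu\ge1$. If $\mathbf z$ is $\eta_0$-critical for $\phi$, then some $\mu$ of depth $j+1$ has $\chi_\mu(\mathbf z)\ge2\alpha_0$ and satisfies $t_\mu\ge1$ or $\beta_\mu\le-\beta_0$.*

*Proof.* We first fix the constants. Let $C_1\ge1$ bound $\|\nabla^2G_\nu\|$. There is $c_0\le1$ such that $\|\nabla G_\nu(\mathbf a_\mu)\|\ge2c_0$ whenever $|\mu|=j+1$ and $t_\mu<1$. Indeed, if $\mu$ is not a child of $\nu$, then $1/2\le\|\mathbf u-\mathbf c_\nu\|\le2$ at $\mathbf a_\mu$. If $\mu=\nu s$, then $s\tau<-2$ and (F2) applies. With $b=c_0/(5C_1)$ we obtain
$$\|\nabla G_\nu\|\ge c_0\quad\text{on the support of }\chi_\mu,\text{ if }t_\mu<1.\tag{3}$$

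Call $\mathbf z$ *remote* if $\|\mathbf z-\mathbf a_{\nu s}\|\ge b/2$ for each $s$ with $s\tau>-2$. There is $c_1\le1$ such that
$$\max\{\|\nabla G_\nu(\mathbf z)\|,\,-\partial_y^2G_\nu(\mathbf z)\}\ge c_1\quad\text{for all remote }\mathbf z\text{ with }\|\mathbf z\|\le R.\tag{4}$$
To see this, note that the left side is a continuous function of $(\tau,\|\mathbf u-\mathbf c_\nu\|,y)$ alone. Remoteness is a closed condition on this triple, the triple is bounded, and (F1) makes the function positive at every remote triple.

Put $q_0=c_1/(2C_1)\le1/2$ and $\alpha_0=q_0^4/2$. Choose $\beta_0$ so that the gradient and Hessian of $\beta_0\chi_\mu$ have norm at most $\alpha_0c_1/2$. Finally, take $\eta_0$ small enough for the finitely many contradictions below.

Let $\mathbf z$ be $\eta_0$-critical. If $\mathbf z$ is not remote, it is within $b/2$ of $\mathbf a_{\nu s}$ for some $s$ with $s\tau>-2$. Then $t_{\nu s}>1$ and $\chi_{\nu s}(\mathbf z)\ge(3/4)^4\ge2\alpha_0$, as required. So suppose that $\mathbf z$ is remote.

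By (1), the radial derivative of $\phi$ is at least a constant times $\alpha$ on $R\le\|\mathbf z\|\le R+1$, and at least $1$ beyond. Hence $\|\mathbf z\|<R$, and $V$ vanishes near $\mathbf z$. By (4) and the choice of $\beta_0$, there must be a node $\mu$ with $\chi_\mu(\mathbf z)>0$ and $|\beta_\mu|>\beta_0$. Write
$$\mathbf e=\mathbf z-\mathbf a_\mu,\qquad q=1-\|\mathbf e\|^2/b^2,\qquad k=-8\beta_\mu q^3/b^2.$$
Then
$$\nabla(\beta_\mu\chi_\mu)=k\mathbf e,\qquad\nabla^2(\beta_\mu\chi_\mu)=k\Big(\mathbf I-\frac{6\,\mathbf e\mathbf e^T}{qb^2}\Big),\qquad\big|\alpha\|\nabla G_\nu(\mathbf z)\|-|k|\,\|\mathbf e\|\big|\le\eta_0.$$

Suppose that $\beta_\mu>0$. Then $t_\mu<1$ and $k<0$. By (3), $|k|b\ge\alpha c_0/2$, so $|k|\ge5\alpha C_1/2$. In a direction orthogonal to $\mathbf e$, the curvature of $\phi$ is at most $\alpha C_1+k\le-\alpha C_1$, a contradiction. Thus $\beta_\mu<-\beta_0$ and $k>0$.

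It remains to show that $q\ge q_0$, since $\chi_\mu(\mathbf z)=q^4$. Suppose that $q<q_0$, so that $\|\mathbf e\|^2>b^2/2$.

- If $k\le\alpha c_1/2$, then $\|\nabla G_\nu(\mathbf z)\|<c_1$. By (4), $\partial_y^2\phi\le-\alpha c_1+k\le-\alpha c_1/2$.
- If $k>\alpha c_1/2$, the curvature of $\phi$ along $\mathbf e$ is at most $\alpha C_1+k(1-3/q)\le\alpha C_1-2k/q\le-\alpha C_1$.

Both cases contradict criticality. ∎

**Definition 2.** The parameters are *admissible* if $t_\emptyset=3$ and every node with $t_\nu>0$ satisfies two conditions:

1. $\mathbf P_\nu$ has the eigenvalue $1$ with multiplicity at least two.
2. If $\nu$ is not a leaf, then $\max\{t_{\nu+},t_{\nu-}\}=3$.

**Lemma 3.** *Let $\eta_1=\min\{\eta_0,2\alpha_0\beta_0\}$. For admissible parameters, every $\eta_1$-critical point of $f$ opens a leaf.*

*Proof.* Let $\mathbf x$ be $\eta_1$-critical. We show by induction that each depth $j$ contains a node $\nu$ with
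$$\chi_\nu(\mathbf z_j)\ge2\alpha_0,\qquad E_\nu\le-\beta_0.\tag{5}$$
Note that $t_\nu\ge1$ implies $E_\nu\le-1$. In particular, the root satisfies (5).

Let $\nu$ satisfy (5). Then $t_\nu>0$, because $G_\nu\ge0$. By admissibility there is a unit vector $\mathbf v\perp\mathbf w_j$ with $\mathbf P_\nu\mathbf v=\mathbf v$. It satisfies
$$1-S_\nu(\mathbf w_j+s\mathbf v)=(1-S_\nu(\mathbf w_j))e^{-s^2}.$$
With $\mathbf z_j$ fixed, only $F_\nu$ depends on $\mathbf w_j$. The curvature of $f$ along $\mathbf v$ is therefore $2\chi_\nu E_\nu(1-S_\nu)$. This is at least $-\eta_1$, so $S_\nu(\mathbf w_j)\ge1/2$ and $\mathbf x$ opens $\nu$. If $j=K$, we are done.

Otherwise regard $f$ as a function of $\mathbf z_{j+1}$. Up to a constant it has the form in Lemma 2, with
$$\alpha=\chi_\nu(\mathbf z_j)S_\nu(\mathbf w_j)\ge\alpha_0,\qquad\beta_\mu=S_\mu(\mathbf w_{j+1})E_\mu.$$
Each alternative in that lemma gives $E_\mu\le-\beta_0$, so the node $\mu$ it provides satisfies (5). ∎

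### 3.2 Choosing the function and the oracle

Fix an $(r,Q)$-method, acting on the functions (2). We treat its output as a last query and pad every run to exactly $T=Q+1$ queries. Put
$$K=r+1,\qquad Z=40K(K+1)T,\qquad m=4Z+2,\qquad\theta_j=\frac{2^{-j}}{40K}.$$
The functions (2) then use $(K+1)(K+m)=O(K^3T)$ coordinates, and we assume that $n$ is at least this number.

For a history $h$, let $(\mathbf x(h),\delta(h))$ be its last query, and let $\mathbf z_j(h),\mathbf w_j(h)$ be the blocks of $\mathbf x(h)$. A seed is *consistent* with $h$ if it asks the queries of $h$ when given the answers of $h$. The *mass* $M(h)$ is the fraction of consistent seeds. It does not depend on the function.

If $M(h)>0$, the *rank* of $h$ is the least $j\ge0$ with $M(h)\ge\theta_j$. The rank is at most $K$, because $M(h)\ge2^{-r}$. It does not decrease when $h$ is extended.

Let $\gamma(h)=\delta(h)/(2\sqrt{n+1})$. Let $A(h)$ consist of the points of $\gamma(h)\mathbb Z^{n+1}$ that are valid answers to $h$ for some truncation $f^{(j)}$ and some parameters. This set is finite, since the parameters range over a compact set. Let $\mathcal H$ be the set of histories of positive mass in which the answer to each proper prefix $h'$ lies in $A(h')$. Then $\mathcal H$ is finite too.

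A *rule* assigns to each $h\in\mathcal H$ a probability distribution on $A(h)$. We call $h$ *decided* if this distribution is a point mass. The *weight* $\pi(h)$ is the product of the probabilities of the answers recorded in $h$. For a node $\nu$ of depth $j$, put
$$\mathcal H_\nu=\{h\in\mathcal H:\ h\text{ has rank at most }j,\ \chi_\nu(\mathbf z_j(h))>0\},\qquad L_\nu=\sum_{h\in\mathcal H_\nu}\pi(h).$$

**Lemma 4.** *There are matrices $\mathbf P_\nu(\mathbf t)$ and a rule, both Lipschitz in $\mathbf t=(t_\nu)$, such that the following hold for every $\mathbf t$.*

*(a) For $h$ of rank $j$, each answer of positive probability is valid for $f^{(j)}$.*

*(b) All histories of rank $0$ are decided. For $j\ge1$, at most $2^{j+1}$ histories of rank $j$ are undecided.*

*(c) If $h\in\mathcal H_\nu$ and $\pi(h)=1$, then $\mathbf P_\nu\mathbf w_{|\nu|}(h)=\mathbf 0$.*

*(d) $\mathbf P_\nu$ has the eigenvalue $1$ with multiplicity at least $m-2L_\nu$.*

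*Proof.* We use a soft rounding. For $s\in\mathbb R$ and $0<\omega<1$, let $[s]_\omega$ equal $\lfloor s\rfloor$ with probability $\min\{1,(s-\lfloor s\rfloor)/\omega\}$, and $\lfloor s\rfloor-1$ otherwise. Its law is Lipschitz in $s$. It is a point mass unless $s$ is within $\omega$ of an integer.

We proceed in stages $j=0,\dots,K$. Stage $j$ defines the rule on rank $j$, and then the matrices of depth $j$. Both will be Lipschitz functions of $(t_\mu)_{|\mu|\le j}$ alone.

*The rule on rank $j$.* The truncation $f^{(j)}$ involves only matrices from earlier stages. It depends on $D$ coordinates of $\mathbf t$, where $D=0$ if $j=0$ and $D=2^{j+1}-1$ otherwise. For $h$ of rank $j$ and $0\le i\le n$, let $\varphi_{h,i}(\mathbf t)$ be coordinate $i$ of
$$\big(f^{(j)}(\mathbf x(h)),\nabla f^{(j)}(\mathbf x(h))\big)/\gamma(h).$$
This is a Lipschitz function on $[0,3]^D$.

Consider a set $I$ of $D+1$ pairs $(h,i)$. The image of $[0,3]^D$ under $(\varphi_{h,i})_{(h,i)\in I}$ is a null set in $\mathbb R^{D+1}$. So for almost all offsets $o_{h,i}\in[0,1)$, no $\mathbf t$ makes all the numbers $\varphi_{h,i}(\mathbf t)+o_{h,i}$ with $(h,i)\in I$ integers. Fix offsets with this property for all of the finitely many sets $I$. By compactness, there is $\omega\in(0,1)$ such that, for every $\mathbf t$, at most $D$ of the numbers $\varphi_{h,i}(\mathbf t)+o_{h,i}$ are within $\omega$ of an integer.

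Answer $h$ by the vector with independent coordinates
$$\gamma(h)\,[\varphi_{h,i}(\mathbf t)+o_{h,i}]_\omega.$$
Each coordinate has error at most $2\gamma(h)$, which proves (a). At most $D$ histories of rank $j$ are undecided, which proves (b).

*The matrices of depth $j$.* The weights of all histories of rank at most $j$ are now defined, since their prefixes also have rank at most $j$. For $|\nu|=j$, let $\boldsymbol\Pi_\nu(s)$ be the orthogonal projection onto
$$\{\mathbf w_j(h):h\in\mathcal H_\nu,\ \pi(h)\ge s\}^\perp,$$
and put
$$\mathbf P_\nu=2\int_{1/2}^1\boldsymbol\Pi_\nu(s)\,ds.$$
Then $\mathbf 0\preceq\mathbf P_\nu\preceq\mathbf I$. If the weights change from $\pi$ to $\pi'$, the integrand changes only on a set of length at most $\sum_h|\pi(h)-\pi'(h)|$. Hence $\mathbf P_\nu$ is Lipschitz in $\mathbf t$. Property (c) is immediate. At most $2L_\nu$ histories in $\mathcal H_\nu$ have weight at least $1/2$, which proves (d). ∎

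**Lemma 5.** *For some $\mathbf t$, the parameters $(t_\nu,\mathbf P_\nu(\mathbf t))$ are admissible.*

*Proof.* Run a uniformly random seed against the rule. The history $h$ occurs with probability $\pi(h)M(h)$, and exactly $T$ histories occur. Thus $\sum_h\pi(h)M(h)=T$. For fixed $j$, the sets $\mathcal H_\nu$ with $|\nu|=j$ are disjoint, and their members have mass at least $\theta_j$. Therefore
$$\sum_{|\nu|=j}L_\nu\le T/\theta_j=40KT\,2^j.\tag{6}$$
Define
$$\Lambda_\nu(\mathbf t)=\frac1Z\sum_\mu2^{|\nu|-|\mu|}L_\mu(\mathbf t),$$
where $\mu$ runs over $\nu$ and its descendants. Then $L_\nu\le Z\Lambda_\nu$, and (6) gives $\Lambda_\emptyset\le1$. If $\nu$ is not a leaf, then
$$\Lambda_\nu\ge\tfrac12(\Lambda_{\nu+}+\Lambda_{\nu-}).\tag{7}$$

Let $\psi_j:[0,\infty)\to[0,3]$ be continuous, equal to $3$ on $[0,1+\frac j{K+1}]$ and equal to $0$ on $[1+\frac{j+1}{K+1},\infty)$. By Brouwer's theorem there is $\mathbf t$ with
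$$t_\nu=\psi_{|\nu|}(\Lambda_\nu(\mathbf t))\quad\text{for all }\nu.$$

At this point $t_\emptyset=3$. Suppose that $t_\nu>0$ and $|\nu|=j$. Then $\Lambda_\nu<1+\frac{j+1}{K+1}\le2$. Hence $L_\nu<2Z$, and Lemma 4(d) gives the first condition of Definition 2. If $\nu$ is not a leaf, (7) gives a child $\mu$ with $\Lambda_\mu<1+\frac{j+1}{K+1}$. This child has $t_\mu=3$, which is the second condition. ∎

We can now prove the main result.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Suppose that*
$$\kappa\ge C,\qquad N\ge C(r+1),\qquad n\ge C(r+1)^3(Q+1).\tag{8}$$
*Then for every $(r,Q)$-method there are $f\in\mathcal F$ and an oracle for $f$ such that, for at least $9/10$ of the seeds, neither the output nor any query point is an $\epsilon$-SOSP.*

*Proof.* Put $B=2C_0/\eta_1$. For $f$ as in (2), let $\tilde f(\mathbf x)=(B^3/C_0)f(\mathbf x/B)$. By Lemma 1, $\tilde f$ has $B$-Lipschitz gradient, $1$-Lipschitz Hessian and initial gap $O(K)$. So (8) provides enough coordinates and gives $\tilde f\in\mathcal F$. If $\mathbf x$ is a $1$-SOSP of $\tilde f$, then $\mathbf x/B$ is $(\eta_1/2)$-critical for $f$.

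Rescaling points, answers and accuracies turns the given method into one that acts on $f$. By Lemma 3, it suffices to find admissible parameters and an oracle for which $9/10$ of the seeds never open a leaf. Take the parameters from Lemma 5.

Let $h\in\mathcal H$ have weight $1$ and rank $j$, and let $|\nu|\ge j$. Either $\chi_\nu(\mathbf z_{|\nu|}(h))=0$, or $h\in\mathcal H_\nu$ and Lemma 4(c) applies. Hence
$$\mathbf x(h)\text{ opens no node of depth at least }j.\tag{9}$$
By Lemma 1, $f$ and $f^{(j)}$ have the same value and gradient at $\mathbf x(h)$. By Lemma 4(a), the answers of the rule to $h$ are valid for $f$.

Define the oracle as follows. To a decided history in $\mathcal H$ of weight $1$, it returns the answer of the rule. To every other history, it returns the exact value and gradient. This is an oracle for $f$.

Discard all seeds that are consistent with some undecided history. A history of rank $j\ge1$ has mass less than $\theta_{j-1}$. By Lemma 4(b), the discarded fraction is at most
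$$\sum_{j=1}^K2^{j+1}\theta_{j-1}=\frac1{10}.$$
For a remaining seed, induction on the number of queries shows that each history of its run lies in $\mathcal H$, has weight $1$ and is decided. All ranks are at most $K$. By (9), none of its queries, including the output, opens a leaf. ∎

### 3.3 Extension to exact gradients

Call a method *piecewise continuous* if each seed specifies a finite decision tree of the following kind. Every query point and every output is a continuous function of the previous answers. Every branching tests the sign of a continuous function of the previous answers, and either branch may be taken when that function is zero.

**Theorem 2.** *Assume (8). For every piecewise continuous method with $r$ random bits and at most $Q$ queries, there is $f\in\mathcal F$ such that at least $9/10$ of the seeds have a run with exact values and gradients in which neither the output nor any query point is an $\epsilon$-SOSP.*

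*Proof.* Rescale as in Theorem 1. For each integer $i\ge1$, run the method with accuracy $\delta=1/i$ and a fixed way of breaking ties. The proof of Theorem 1 gives a function $f_i$ of the form (2), an oracle, and a set of at least $9/10$ of the seeds that never reach an $\eta_1$-critical point of $f_i$.

The numbers $K$ and $m$ do not depend on $i$. Pass to a subsequence along which the parameters converge, the set of seeds is constant, and each of these seeds follows a constant path in its tree. Let $f$ be the function with the limiting parameters. Then $f_i\to f$ locally uniformly, together with the first two derivatives.

By induction along each path, the query points converge, and the answers converge to the exact answers for $f$. In the limit, each test either has the sign required by the path or is zero. So the limit is a run on $f$. At each of its query points and at its output,
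$$\max\{\|\nabla f\|,-\lambda_{\min}(\nabla^2f)\}\ge\eta_1.$$
None of these points is $(\eta_1/2)$-critical, and the rescaled function $\tilde f$ has the required property. ∎

If the method makes no comparisons, each seed has exactly one run and ties play no role. This covers every iteration
$$\mathbf x^{k+1}=\mathbf x^k-\mathbf M_k\nabla f(\mathbf x^k)+\boldsymbol\xi_k$$
in which $\mathbf x^0$, the matrices $\mathbf M_k$ and the perturbations $\boldsymbol\xi_k$ are arbitrary functions of the seed. Momentum may be added as well. Both mLSGD [16] and the perturbed gradient descent of [14] have this form.

## 4 Convergence Rate with a Nearly Shortest Seed

We now show that $O(\log n)$ bits per saddle point suffice. The method combines regularized Newton steps with negative curvature steps, as in [4, 19]. It uses Chebyshev polynomials as in [2], and four-wise independent signs as in [3].

**Theorem 3.** *Let $n\ge2$ and $\kappa,N\ge1$. There is a correct $(r,Q)$-method with*
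$$r=O\big(N\log n\big),\qquad Q=O\big(N\sqrt\kappa\,\log(n\kappa N)\big).$$

*Proof.* The method starts at $\mathbf 0$, works in rounds and never increases $f$. At the current point $\mathbf x$, write $\mathbf g=\nabla f(\mathbf x)$ and $\mathbf H=\nabla^2f(\mathbf x)$. Then $\|\mathbf g\|\le\sqrt{2\kappa N}$, and $f$ is $3\kappa N$-Lipschitz on the unit ball about $\mathbf x$.

Put $\zeta=10^{-5}/(\kappa N)$. Chebyshev polynomials provide $p_1,p_2$ of degree $O(\sqrt\kappa\log(n\kappa N))$ such that
$$|p_1|\le1\text{ on }[-\tfrac3{16},\kappa],\qquad p_1^2\ge32(\kappa+1)n\text{ on }(-\infty,-\tfrac14],$$
$$\Big|p_2(\lambda)-\frac1{\lambda+1/2}\Big|\le\frac\zeta{2\sqrt{2\kappa N}}\text{ on }[-\tfrac14,\kappa].$$

*One round.* Draw $\boldsymbol\xi\in\{\pm1\}^n$ with four-wise independent uniform entries. This takes $4\lceil\log_2n\rceil$ bits: evaluate a random polynomial of degree at most three at $n$ points of a binary field, and keep one bit of each value. Let $\operatorname{pr}$ be the projection onto the ball of radius $1/4$ about the origin. Compute, to accuracy $\zeta/2$, the three candidates
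$$\mathbf x\pm\operatorname{pr}\big(p_1(\mathbf H)\boldsymbol\xi\big),\qquad\mathbf x-\operatorname{pr}\big(p_2(\mathbf H)\mathbf g\big).$$
Finite differences with sufficiently small steps and errors do this in $O(\sqrt\kappa\log(n\kappa N))$ queries. Measure $f$ at $\mathbf x$ and at the candidates to accuracy $10^{-5}$. Move to a candidate if its measured decrease is at least $10^{-3}$, and stay otherwise.

Each move lowers $f$ by at least $1/2000$, so there are at most $2000N$ moves. A move occurs whenever a computed candidate is within $\zeta$ of a point that lowers $f$ by at least $1/768$. We distinguish three cases.

*Case 1: $\lambda_{\min}(\mathbf H)\le-1/4$.* Let $\mathbf u$ be a unit eigenvector for this eigenvalue. The variable $\mathbf u\cdot\boldsymbol\xi$ has second moment $1$ and fourth moment at most $3$. By the Paley–Zygmund inequality, $(\mathbf u\cdot\boldsymbol\xi)^2\ge1/2$ with probability at least $1/12$.

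On this event, $\mathbf y=p_1(\mathbf H)\boldsymbol\xi$ satisfies $\|\mathbf y\|^2\ge16(\kappa+1)n$. Its component for eigenvalues above $-3/16$ has squared norm at most $n$. Hence $\mathbf y^T\mathbf H\mathbf y\le-\|\mathbf y\|^2/8$. By Taylor's theorem, one of the steps $\pm\operatorname{pr}(\mathbf y)$ lowers $f$ by at least $\frac1{256}-\frac1{384}=\frac1{768}$.

In the other two cases $\lambda_{\min}(\mathbf H)>-1/4$. Put $\mathbf A=\mathbf H+\mathbf I/2\succ\mathbf 0$ and $\mathbf s=-\mathbf A^{-1}\mathbf g$. The third computed candidate is within $\zeta$ of $\mathbf x+\operatorname{pr}(\mathbf s)$.

*Case 2: $\|\mathbf s\|\ge1/4$.* Write $\operatorname{pr}(\mathbf s)=a\mathbf s$ with $0<a\le1$. Then
$$f(\mathbf x+a\mathbf s)-f(\mathbf x)\le-\Big(a-\frac{a^2}2\Big)\mathbf s^T\mathbf A\mathbf s-\frac1{64}+\frac1{384}\le-\frac5{384},$$
so the method moves.

*Case 3: $\|\mathbf s\|<1/4$.* Then
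$$\|\nabla f(\mathbf x+\mathbf s)\|\le\tfrac12\|\mathbf s\|+\tfrac12\|\mathbf s\|^2\le\tfrac5{32},\qquad\nabla^2f(\mathbf x+\mathbf s)\succeq-\tfrac12\mathbf I.$$
So the third computed candidate is a $1$-SOSP.

The point at the start of a round depends only on earlier bits. A round in Case 1 or 2 therefore makes a move with conditional probability at least $1/12$. The expected number of such rounds is at most $24000N$.

Run $J$ rounds, where $J$ is the least power of two that is at least $72000N$. Then use $\log_2J$ further bits to choose a uniformly random round, and output its third candidate. With probability at least $2/3$, this round is in Case 3. ∎

## 5 Concluding Remarks

A gradient method that tolerates arbitrarily small numerical errors cannot avoid saddle points efficiently in high dimension with a short seed. It needs $\Omega(\epsilon^{-3/2})$ random bits, a constant number for each saddle point it may have to escape, and a logarithmic factor more is enough. The hard function depends on the method and has exponentially many parameters. The result therefore does not rule out cryptographic generators for efficiently computable objectives.

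Three questions remain open. The first is to close the factor $\log n$ between Theorems 1 and 3. The second is to find the true dependence of the query bound on $r$ below the threshold. The third concerns exact gradients and unrestricted methods, which may rely on different runs receiving identical answers at the same point. Our proof chooses the rounding separately for each history and does not cover that case.
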